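\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\numberwithin{equation}{section}

\begin{document}

\title{Separating Buyers from Sellers in Transaction-Level Asset Price Models with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the pure-jump model of Cao, Hurvich and Soulier, the log price is driven by two independent point processes, which represent the trades of buyers and of sellers. The drift and the limiting distribution of the log price are expressed through these two processes, but a record of trades shows only their superposition. We ask whether the superposition determines them. We prove that it does, for any unknown finite number of classes of traders, except that Poisson classes merge. The classes may be any combination of long memory stochastic duration, log-Gaussian Cox, ACD(1,1), ON-OFF Cox and renewal processes. Their covariance functions and innovation laws are unknown and are subject only to qualitative conditions. The classes may also be arbitrary stationary marked point processes in which a duration shorter than $\delta$ has probability $o(\delta)$, and this rate is sharp. We need no Markov property and no moment of the counts or durations beyond the first. For two classes of the last kind, an explicit formula recovers both tail indices from the joint law of two consecutive pooled durations.
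\end{abstract}

\section{Introduction}

A record of trades gives the time and the price of each transaction. Often it does not say which side initiated the trade, and this has to be guessed with rules such as that of \citet{lee}. It says still less about the kind of trader involved. Models of price formation, on the other hand, are usually built from separate streams of orders.

The model of \citet{chs} is of this kind. Two independent point processes $N_1$ and $N_2$ count the trades of buyers and sellers, and a trade of class $i$ moves the log price by a shock with mean $\mu_i$. They show that long memory or heavy tails in the durations of $N_1$ and $N_2$ govern the long-horizon behavior of the price. Their examples include the autoregressive conditional duration (ACD) model of \citet{engle}, the long memory stochastic duration (LMSD) model of \citet{deo}, renewal processes and two kinds of Cox process. The durations in their limit theory are not the observed ones, however. The observed durations are those of $N_1+N_2$, whereas the price responds to $\mu_1N_1+\mu_2N_2$. This leads to the question studied here: does the law of the pooled trades determine the law of each class?

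The literature on this inverse problem deals mostly with renewal processes, beginning with \citet{cox} and \citet{amb}. It is known that two independent renewal processes can add up to a renewal process essentially only in the Poisson case; see \citet{stormer} and \citet{samuels}. \citet{li} estimate the common duration law of superposed renewal processes, and \citet{pinsolle} separate discrete-time sources that use disjoint sets of marks. For general point processes, \citet{clark} recovers one component when the other is known, and \citet{beraha} compute the Palm distributions of a superposition. The closest result to ours is that of \citet{qiu}. He uses zeros of generating functions to show that a determinantal process can be separated from an independent Poisson process, and extends this to two wider classes, one with zeros and one without.

These results do not separate two ACD processes, two LMSD processes or two log-Gaussian Cox processes. In such models the components are of the same kind and depend on their infinite past. Nor is there in general an entire generating function whose zeros could be used: log-Gaussian Cox counts, for instance, have no exponential moment.

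We prove that the decomposition is nevertheless unique. The theorem applies to each family of examples in \citet{chs}, and the families may be mixed in any way. The proof studies bursts of nearly simultaneous trades. It attaches to each class a formal power series whose $n$th coefficient describes bursts of size $n$, and shows that two decompositions must give the same product of series. Under long memory the series may diverge. A large burst then comes from a single class, and this isolates that class. For ACD durations the series is a prime in a ring of generalized power series, by a theorem of \citet{pitteloud}. The remaining classes give exponential binomials, which are separated by their zeros.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:ident} states the identification theorem, an explicit formula for two classes, and a counterexample which shows that a condition on short durations is needed. Section~\ref{sec:examples} checks the assumptions for specific duration and intensity models. Section~\ref{sec:discussion} discusses what the theorem says about the origin of long memory, and what it leaves open. All proofs are in Section~\ref{sec:proofs}.

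\section{A Model with Several Classes of Traders}
\label{sec:model}

A \emph{class} is a stationary marked point process $M=\{(t_k,z_k)\}$ with real marks, whose times form a simple point process $N$ with intensity $\lambda\in(0,\infty)$. The mark $z_k$ is the change in the log price at time $t_k$. We write $\PP$ for the stationary measure and $P^0$ for the Palm measure, with expectations $\E$ and $E^0$. Under $P^0$ we have $t_0=0$, and the durations $\tau_k=t_k-t_{k-1}$ form a stationary sequence. Thus $\tau_0$ is the duration that ends at the origin. See \citet{bb} for Palm calculus.

Let $M_0,M_1,\dots,M_m$ be independent, where $m\ge0$ and $M_1,\dots,M_m$ are classes. The process $M_0$ is Poisson with intensity $\lambda_0\geq0$ and has i.i.d.\ marks independent of its times. The pooled trades and the log price are
\begin{equation}\label{eq:model}
M=M_0+M_1+\dots+M_m,\qquad y(t)=\sum_{(t_k,z_k)\in M,\ 0<t_k\le t}z_k .
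\end{equation}
The model of \citet{chs} has two classes, with marks $\mu_i+e_{i,k}+\eta_{i,k}$, where $e_{i,k}$ is an efficient shock and $\eta_{i,k}$ is microstructure noise. Suppose that $n^{-\gamma}(N_i(nt)-\lambda_int)$ converges to a process $A_i$ for some $\gamma>1/2$, and that the noise is negligible. Their Proposition~2.1 then gives, in the sense of finite dimensional distributions,
\begin{equation}\label{eq:limit}
n^{-\gamma}(y(nt)-\mu^*nt)\to\mu_1A_1(t)+\mu_2A_2(t),\qquad \mu^*=\lambda_1\mu_1+\lambda_2\mu_2 .
\end{equation}

Let $\cH$ be the set of Borel functions $h:\R^2\to(0,1]$ such that $h(t,z)=1$ for $t$ outside a bounded interval. Call $h\in\cH$ \emph{regular} if it is Lipschitz, bounded away from zero, and equal to one for $t$ in a neighborhood of zero. Put
\[
\Pi h=\prod_{k:\,t_k\ne0}h(t_k,z_k).
\]
The following condition says that a very short duration carries no first-order information about the other trades of the class.

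\begin{assumption}\label{ass:short}
For every bounded Borel function $w$ and every regular $h$, under $P^0$,
\[
\cov\big(w(z_0)\,\Pi h,\ 1_{\{\tau_0\le\delta\}}\big)=o(\delta),\qquad \delta\downarrow0 .
\]
\end{assumption}

Assumption~\ref{ass:short} holds whenever
\begin{equation}\label{eq:refr}
P^0(\tau_0\le\delta)=o(\delta).
\end{equation}
Condition~\eqref{eq:refr} concerns only the law of one duration. It places no restriction on the dependence among durations and marks. Several standard models do not satisfy Assumption~\ref{ass:short}, and we admit them separately.

\begin{assumption}\label{ass:types}
Each of $M_1,\dots,M_m$ is of one of the following types. In the last three, the marks are i.i.d.\ and independent of everything else.
\begin{itemize}
\item[(U)] Assumption~\ref{ass:short} holds and the times do not form a Poisson process.
\item[(A)] Under $P^0$, $\tau_k=\psi_k\epsilon_k$ is the stationary ACD(1,1) sequence with $\psi_{k+1}=\omega+\alpha\tau_k+\beta\psi_k$, where $\omega,\alpha,\beta>0$ and $\alpha+\beta<1$. The $\epsilon_k$ are i.i.d.\ and positive with mean one, and $P^0(\epsilon_0\le x)\sim fx$ as $x\downarrow0$ for some $f>0$.
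\item[(L)] Under $P^0$, $\tau_k=\epsilon_k\e^{Y_k}$. Here $Y$ is a centered stationary Gaussian sequence with covariances $\rho_k\sim c_\rho k^{2H-2}$, where $c_\rho>0$ and $H\in(1/2,1)$. The $\epsilon_k$ are i.i.d., positive, integrable and independent of $Y$, and $P^0(\epsilon_0\le x)\sim fx^\nu$ as $x\downarrow0$ for some $f>0$ and $\nu\in(0,1]$.
\item[(C)] The times form a Cox process with intensity $\Lambda(t)=\lambda\exp\{Z(t)-C(0)/2\}$, where $Z$ is a measurable centered stationary Gaussian process whose covariance function $C$ is continuous and positive.
\end{itemize}
\end{assumption}

\section{Identification of the classes}
\label{sec:ident}

\subsection{Uniqueness of the decomposition}

\begin{theorem}\label{theo:main}
Let $M_0+M_1+\dots+M_m$ and $M_0'+M_1'+\dots+M'_{m'}$ be two models of the form~\eqref{eq:model} that satisfy Assumption~\ref{ass:types}. If the two pooled processes have the same law, then $m=m'$ and, after renumbering $M_1',\dots,M_m'$, the processes $M_i$ and $M_i'$ have the same law for $i=0,1,\dots,m$.
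\end{theorem}

Neither the number of classes nor their types need be known, and different classes may have the same intensity or even the same law.

Setting all marks to zero shows that the law of the transaction times alone determines the law of each $N_i$. It therefore determines the exponent $\gamma$ and the laws of the processes $A_i$ in~\eqref{eq:limit}. If the marks are almost surely nonzero, the trades are the jumps of $y$. The law of the log price then determines the law of every class. When the noise has mean zero under the Palm measure, this includes the contribution $\lambda_i\mu_i$ of each class to the drift.

The case $m'=1$, $\lambda_0'=0$ shows that a superposition of two or more classes of these types is never of one of these types. In particular, the sum of two independent processes of type (A) is not of type (A), and the same holds for types (L) and (C).

\subsection{An explicit formula for two classes}

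For a class with durations $\tau_k$, let $e(x)=E^0[\tau_1-x\mid\tau_1>x]$ be the mean residual duration.

\begin{proposition}\label{prop:formula}
Let $N=N_1+N_2$, where $N_1$ and $N_2$ are independent and satisfy~\eqref{eq:refr}. Let $P^0$ and $e$ refer to $N$, and let $e_i$ refer to $N_i$. For every $x\ge0$ with $P^0(\tau_1>x)>0$, the limit
\[
r(x)=\lim_{\delta\downarrow0}\delta^{-1}P^0(\tau_0\le\delta\mid\tau_1>x)
\]
exists, and $e_1(x)$ and $e_2(x)$ are the two numbers
\[
\frac{1\pm\sqrt{1-2e(x)r(x)}}{r(x)} .
\]
\end{proposition}

Suppose that the durations of $N_i$ have a regularly varying tail of index $\kappa_i>1$. Then $e_i(x)\sim x/(\kappa_i-1)$, so the proposition gives both indices. The tail of a single pooled duration has index $\kappa_1+\kappa_2-1$, which does not determine them. For example, the pairs $(1.6,1.6)$ and $(1.3,1.9)$ both give pooled durations with index $2.2$ and finite variance. With renewal durations, the exponent in~\eqref{eq:limit} is $1/1.6$ for the first pair and $1/1.3$ for the second.

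\subsection{Sharpness of the condition on short durations}

In~\eqref{eq:refr}, $o(\delta)$ cannot be replaced by a small multiple of $\delta$. The resulting ambiguity affects the limit of the price.

\begin{proposition}\label{prop:sharp}
Let $\varepsilon>0$ and $\kappa\in(1,2)$. There are two pairs $(N_1,N_2)$ and $(N_1',N_2')$ of independent stationary point processes with the following properties.
\begin{enumerate}[(i)]
\item All four processes have intensity one and satisfy $P^0(\tau_0\le\delta)\le\varepsilon\delta$ for small $\delta$.
\item $N_1+N_2$ and $N_1'+N_2'$ have the same law.
\item If $\mu_1=-\mu_2\ne0$, then \eqref{eq:limit} holds for both pairs with $\gamma=1/\kappa$. The limit is a totally skewed $\kappa$-stable L\'evy process for the first pair and a symmetric one for the second.
\end{enumerate}
\end{proposition}

\section{Examples}
\label{sec:examples}

\subsection{ACD durations}

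The exponential ACD(1,1) model with $\alpha,\beta>0$ is of type (A), whether its variance is finite or infinite. If instead $P^0(\epsilon_0\le x)=o(x)$, as for Weibull or gamma innovations with shape greater than one, then \eqref{eq:refr} holds because $\psi_k\ge\omega$. The class is then of type (U), and this remains true for ACD models of any order.

\subsection{LMSD durations}

If $P^0(\epsilon_0\le x)=o(x)$, then \eqref{eq:refr} follows by dominated convergence, since $E^0[\e^{-Y_0}]<\infty$. The marks may then depend on the durations in any stationary way. This covers the design simulated by \citet{chs}, which has Weibull shape $1.3376$ and the noise $\eta_k=Y_{k-1}-Y_k$ that produces a leverage effect. Weibull or gamma innovations with shape at most one give type (L). Theorem~\ref{theo:main} therefore covers every shape. Apart from integrability, the upper tail of the innovations is unrestricted.

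\subsection{Renewal processes}

Every stationary renewal process with positive durations and independent i.i.d.\ marks satisfies Assumption~\ref{ass:short}. Indeed, integrating out the marks reduces us to $w=1$ and $h=h(t)$. For small $s$,
\[
E^0[\Pi h\mid\tau_0=s]=E^0\Big[\prod_{k>0}h(t_k)\prod_{k<0}h(t_k-s)\Big]=E^0[\Pi h]+O(s),
\]
because $h$ is Lipschitz and the renewal function is finite. The covariance in Assumption~\ref{ass:short} is thus $O(\delta P^0(\tau_0\le\delta))=o(\delta)$. Such a class is of type (U) unless it is Poisson. Independently marked Poisson classes combine into $M_0$ and cannot be separated.

\subsection{Cox processes}

The covariance function of fractional Gaussian noise with $H>1/2$ is positive, by the strict convexity of $|t|^{2H}$. The Cox process driven by its exponential is therefore of type (C).

Next take the intensity $cI(t)$, where $I$ is any measurable stationary process with values in $\{0,1\}$, and take independent i.i.d.\ marks. This includes ON-OFF processes with heavy-tailed periods. Under $P^0$, the process $I$ is conditioned on $I(0)=1$, and the points other than the origin form a Cox process with intensity $cI$. For regular $h$ and small $\delta$,
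\[
E^0[\Pi h;\ \tau_0\le\delta]=E^0\Big[\Pi h\,\big(1-\e^{-c\int_{-\delta}^0I(t)\dd t}\big)\Big]=c\delta E^0[\Pi h]+o(\delta),
\]
since a measurable stationary process is continuous in probability. Comparing with the case $h=1$ gives Assumption~\ref{ass:short}.

\section{Discussion: Long Memory and Heavy Tails under Aggregation}
\label{sec:discussion}

Heavy tails in the durations of one class can produce long memory in the pooled counts, even when the pooled durations have light tails. One might therefore suspect that an LMSD model for observed trades could be an exact description of a market with several heavy-tailed classes. Theorem~\ref{theo:main} rules this out. No finite superposition of renewal, ON-OFF Cox and type (A) classes has the law of a process of type (L) or (C). If long memory and heavy tails are both present, the pooled law determines which class carries which. The theorem also shows that a type (A) or (L) model for the pooled trades is incompatible with independent models of the same type for buyers and sellers.

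Our result concerns identification from the law of transaction-level data. It gives no rate of estimation, and since the proof uses rare events, estimation may well be hard. We have not treated ACD innovations whose density is unbounded at zero, the ACD boundary case $\beta=0<\alpha$ with a positive density at zero, or dependent marks in types (A), (L) and (C). We also do not know whether calendar-time returns at a fixed spacing are enough to identify the classes.

\section{Proofs}
\label{sec:proofs}

We use the following standard description of the Palm measure of a superposition of independent stationary processes. With probability proportional to $\lambda_i$, component $i$ has its Palm law, while the other components independently keep their stationary laws. The letter $K$ denotes a constant that may change from line to line.

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Let $\bar F_i$ be the survival function of the durations of $N_i$, and put
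$V_i(x)=\PP(N_i(0,x]=0)=\lambda_i\int_x^\infty\bar F_i(s)\,\dd s$.
Then $e_i=V_i/(\lambda_i\bar F_i)$. The void probability of $N$ is $V=V_1V_2$, and the right derivative of $\log V$ gives $1/e=1/e_1+1/e_2$. By~\eqref{eq:refr},
\begin{align*}
\lambda P^0(\tau_0\le\delta,\tau_1>x)&=\sum_{i\ne j}\lambda_i\bar F_i(x)\{V_j(x)-V_j(x+\delta)\}+o(\delta)\\
&=\frac{2\delta V(x)}{e_1(x)e_2(x)}+o(\delta).
\end{align*}
Dividing by $\lambda P^0(\tau_1>x)=V(x)/e(x)$ gives $r=2e/(e_1e_2)$. Hence $e_1e_2=2e/r$ and $e_1+e_2=2/r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $0<p<\min(1/2,\varepsilon/4)$. Take six independent stationary renewal processes whose durations are bounded away from zero. Let $R_1,R_2$ have Pareto durations of index $\kappa$ and intensity $p$. Let $B_1,B_2$ have uniform durations and intensity $p$, and let $L_1,L_2$ have uniform durations and intensity $1-2p$. Put
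\[
N_1=L_1+R_1+R_2,\qquad N_2=L_2+B_1+B_2,\qquad N_i'=L_i+R_i+B_i .
\]
Property (ii) is clear. For small $\delta$, a duration of length at most $\delta$ joins points of two different renewal processes. Its probability is therefore at most $\{1-(1-2p)^2\}\delta\le4p\delta$, which proves (i). By the renewal limit theorems \citep{whitt}, $n^{-1/\kappa}(R_i(nt)-pnt)$, $i=1,2$, converge to independent copies $S_1,S_2$ of a totally skewed stable L\'evy process. The other four processes are negligible at this scale. The two limits in (iii) are $\mu_1(S_1+S_2)$ and $\mu_1(S_1-S_2)$.
\end{proof}

The rest of this section proves Theorem~\ref{theo:main}.

\subsection{Generating functionals}

Let $\cH^-$ consist of the $h\in\cH$ that equal one for $t\ge0$, and put $\theta_th(s,z)=h(s+t,z)$. Call $h$ \emph{unmarked} if it does not depend on $z$. For a class and a bounded Borel function $w$, define
\[
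G(h)=\E[\Pi h],\qquad D^w(h)=\frac{\lambda E^0[w(z_0)\Pi h]}{G(h)},\qquad D=D^1 .
\]
Both $G$ and $D$ are positive on $\cH$. The functional $G$ determines the law and is multiplicative under independent superposition, while $D$ is additive. We also use these definitions for functions $h$ with zeros, provided that $G(h)>0$. Identities valid on $\cH$ or $\cH^-$ extend to such functions by dominated convergence.

\begin{lemma}\label{lem:basic}
Consider finitely many classes.
\begin{enumerate}[(i)]
\item For every $h\in\cH$ there are regular $h_n$ such that $\Pi h_n\to\Pi h$ almost surely, under $\PP$ and $P^0$, for each class. If $h\in\cH^-$, we can take $h_n\in\cH^-$.
\item Let $F_1,\dots,F_k$ be polynomials in the functionals $G$ and $D^w$ of these classes. If their product vanishes identically on $\cH$, then so does one of the $F_j$. The same is true on $\cH^-$.
\item The functionals $D^w$ on $\cH^-$ determine the law of a class. The values of $D$ at the unmarked functions in $\cH^-$ determine the law of its times. If these values are constant, the times are Poisson.
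\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a finite measure that dominates the laws of all the points $(t_k,z_k)$ with $t_k\neq0$, under each of the measures considered. Let $O$ be the open set $\{0<|t|<T\}$, or $\{-T<t<0\}$ if $h\in\cH^-$, with $T$ large. Approximate $1-h$ almost everywhere by smooth functions with compact support in $O$ and values in $[0,1)$.

(ii) Put $h_u=(1-u)h_0+uh_1$. If $v\in(0,1)$ and $u$ is complex with $|u-v|\le\min(v,1-v)$, then $|h_u-h_v|\le1-h_v$, so $|h_u|\le1$. Hence $G(h_u)$ and $D^w(h_u)$ are analytic on $(0,1)$ and continuous on $[0,1]$. If $F_1(h_0)\ne0$ and $F_2(h_1)\ne0$, it follows that $F_1F_2$ does not vanish identically on the segment. Induction on $k$ completes the argument.

(iii) Let $h^t$ equal $h$ before time $t$ and one from time $t$ on. Then
$\Pi h^t=1+\sum_{t_k<t}(h(t_k,z_k)-1)\Pi h^{t_k}$ almost surely under $\PP$.
By Campbell's formula, $t\mapsto G(h^t)$ is absolutely continuous, with logarithmic derivative $D^{h(t,\cdot)-1}(\theta_th^t)$. Therefore
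\[
\log G(h)=\int D^{h(t,\cdot)-1}(\theta_th^t)\,\dd t .
\]
Since $\theta_th^t\in\cH^-$, all three statements follow.
\end{proof}

From now on, the index $a$ runs over the classes $M_1,\dots,M_m,M_1',\dots,M'_{m'}$. Put $\chi_a=1$ for those of the first model and $\chi_a=-1$ for those of the second, and fix one type for each. A \emph{match} is a pair of classes with opposite signs and the same law. It is enough to prove that a match exists whenever $m+m'\ge1$. Indeed, a match can be cancelled from the two products of generating functionals. Repeating this leaves only $M_0$ and $M_0'$, which must then have the same law.

The additivity of $D$ gives our starting point:
\begin{equation}\label{eq:base}
\lambda_0-\lambda_0'+\sum_a\chi_aD_a(h)=0,\qquad h\in\cH .
\end{equation}

\subsection{The burst series}

For regular $h$, let $h_\delta$ equal zero for $t\in[-\delta,0)$ and $h$ elsewhere. Apply Campbell's formula to the first point in $[-\delta,0)$. For small $\delta$ this gives
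\begin{equation}\label{eq:Gdelta}
G(h)-G(h_\delta)=\lambda\int_0^\delta E^0[\Pi(\theta_{-s}h);\ \tau_0>\delta-s]\,\dd s=\delta D(h)G(h)+o(\delta).
\end{equation}
Under $P^0$ we have $\Pi h_\delta=\Pi h\,1_{\{\tau_0>\delta\}}$. For a class of type (U), Assumption~\ref{ass:short} therefore yields
\begin{equation}\label{eq:Udelta}
D^w(h_\delta)=P^0(\tau_0>\delta)\,D^w(h)\{1+\delta D(h)\}+o(\delta).
\end{equation}

For the other types we introduce $P^0$-integrable weights $g_n>0$, $n\geq 1$, with $g_1=1$:
\[
\text{(A)}\ \ g_n=\prod_{j=0}^{n-2}\frac{c}{1+\beta^jX_1},\qquad
\text{(L)}\ \ g_n=\prod_{j=1}^{n-1}f\e^{-\nu Y_j},\qquad
\text{(C)}\ \ g_n=\Lambda(0)^{n-1}.
\]
In type (A) we have put $\psi_*=\omega/(1-\beta)$, $c=f/\psi_*$ and $X_k=\psi_k/\psi_*-1>0$, so that $X_{k+1}=\beta X_k+\alpha\tau_k/\psi_*$. Set $\nu=1$ in types (A) and (C). We claim that, for regular $h\in\cH^-$,
\begin{equation}\label{eq:gn}
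E^0[g_n\Pi h;\ \tau_0\le\delta]=\delta^\nu E^0[g_{n+1}\Pi h]+o(\delta^\nu).
\end{equation}
In types (A) and (L), condition on all the driving variables other than $\epsilon_0$. The conditional probability of $\{\tau_0\le\delta\}$, divided by $\delta^\nu$, tends to $c/(1+X_0)$ or to $f\e^{-\nu Y_0}$, and is bounded by a constant multiple of its limit. As $\tau_0\to0$, the product $\Pi h$ tends to the same product seen from the point $t_{-1}$, and in type (A) we have $X_1\to\beta X_0$. Dominated convergence and a shift of the index give~\eqref{eq:gn}. In type (C), $P^0$ weights the law of $\Lambda$ by $\Lambda(0)/\lambda$, and the points other than the origin remain conditionally Poisson. The claim then holds because $\delta^{-1}(1-\exp\{-\int_{-\delta}^0\Lambda(t)\dd t\})\to\Lambda(0)$ in $L^2(\PP)$.

For these three types define $W_n(h)=\lambda E^0[g_n\Pi h]/G(h)$, so that $W_1=D$. By~\eqref{eq:Gdelta} and~\eqref{eq:gn},
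\begin{equation}\label{eq:Wdelta}
W_n(h_\delta)=W_n(h)+\delta W_1(h)W_n(h)-\delta^\nu W_{n+1}(h)+o(\delta^\nu).
\end{equation}
We would like to differentiate~\eqref{eq:base} repeatedly in $\delta$. The obstacle is that $P^0(\tau_0\le\delta)/\delta$ may oscillate or diverge in type (U). The next lemma shows that it can be replaced by a finite constant.

\begin{lemma}\label{lem:burst}
Let $\cK=\cH$ if all classes are of type (U), and $\cK=\cH^-$ otherwise. Let $\nu_*$ be the least exponent $\nu$ among the classes of type (L), with $\nu_*=1$ if there are none. There are constants $c_a\ge0$, one for each class of type (U), such that the following holds for all $h\in\cK$ when we put $W_{a,n}=c_a^{n-1}D_a$ for these classes.
\begin{enumerate}[(i)]
\item If $\nu_*=1$, the formal power series $\Phi_a(\zeta;h)=1+\sum_{n\ge1}W_{a,n}(h)\zeta^n/n!$ satisfy
\begin{equation}\label{eq:product}
\e^{\lambda_0\zeta}\prod_{\chi_a=1}\Phi_a(\zeta;h)=\e^{\lambda_0'\zeta}\prod_{\chi_a=-1}\Phi_a(\zeta;h).
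\end{equation}
\item If $\nu_*<1$, then $\sum\chi_aW_{a,n}(h)=0$ for $n\ge2$. The sum is over the classes of type (U) and the classes of type (L) with exponent $\nu_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Introduce a variable $x_a$ for each class of type (U), and variables $x_{a,n}$, $n\ge1$, for each other class. Let $v(h)$ be the point with coordinates $D_a(h)$ and $W_{a,n}(h)$. Let $\cI$ be the ideal of real polynomials that vanish at $v(h)$ for all $h\in\cK$. By Lemma~\ref{lem:basic}(i), membership of $\cI$ can be tested on regular $h$.

Define a derivation $\cL_0$ of the polynomial ring as follows. In case (i), put
\[
\cL_0x_a=x_a^2,\qquad \cL_0x_{a,n}=x_{a,1}x_{a,n}-x_{a,n+1}.
\]
In case (ii), put $\cL_0x_{a,n}=-x_{a,n+1}$ for the classes of type (L) with exponent $\nu_*$, and let $\cL_0$ vanish on all other variables. For a real vector $b$ indexed by the classes of type (U), let $E_b=\sum_ab_ax_a\,\partial/\partial x_a$. Let $R_b$ be the map that multiplies each $x_a$ by $\e^{b_a}$ and fixes the other coordinates.

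Write $\varepsilon=\delta^{\nu_*}$ and $b_a(\delta)=-\log P_a^0(\tau_0>\delta)$. The vector $b(\delta)$ is nonnegative, tends to zero and does not depend on $h$. For regular $h\in\cK$, equations~\eqref{eq:Udelta} and~\eqref{eq:Wdelta} say that, coordinate by coordinate,
\[
v(h_\delta)=R_{-b(\delta)}\big(v+\varepsilon\dot v+o(\varepsilon)\big),
\]
where $v=v(h)$ and $\dot v$ is the value at $v$ of the vector field $\cL_0$.

Consider the linear space $V=\{b:E_b\cI\subset\cI\}$. If $b\in V$ and $P\in\cI$, all derivatives at zero of the entire function $u\mapsto P(R_{ub}v(h))$ vanish. Hence $P\circ R_b\in\cI$. Decompose $b(\delta)=b'+b''$ with $b'\in V$ and $b''\perp V$. For $P\in\cI$, the polynomial $P\circ R_{b'}$ vanishes at $v(h_\delta)$. Taylor's formula gives
\[
0=P\big(R_{-b''}(v+\varepsilon\dot v+o(\varepsilon))\big)=\varepsilon\,\cL_0P(v)-E_{b''}P(v)+o(\varepsilon+|b''|).
\]
If $|b''|/\varepsilon\to\infty$ along a sequence, a limit point of $b''/|b''|$ is a unit vector in $V\cap V^\perp$, which is impossible. So $b''/\varepsilon$ has a limit point $c''$, and $\cL_0-E_{c''}$ maps $\cI$ into itself. The projection of the nonnegative orthant on $V^\perp$ is a finitely generated cone, hence closed, so it contains $c''$. Choose $(c_a)\ge0$ with projection $c''$. Then $\cL=\cL_0-E_{(c_a)}$ also maps $\cI$ into itself.

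In case (ii), apply $\cL^{n-1}$ to the linear relation~\eqref{eq:base}. This gives the claim.

In case (i), put $x_{a,n}=c_a^{n-1}x_a$ in type (U). Then $\cL x_{a,n}=x_{a,1}x_{a,n}-x_{a,n+1}$ for every class. The series $\Phi_a=1+\sum_nx_{a,n}\zeta^n/n!$ therefore satisfies $\cL\Phi_a=x_{a,1}\Phi_a-\partial_\zeta\Phi_a$. Writing $\log\Phi_a=\sum_nk_{a,n}\zeta^n/n!$, we get $k_{a,1}=x_{a,1}$ and $\cL k_{a,n}=-k_{a,n+1}$. By~\eqref{eq:base}, $\sum_a\chi_ak_{a,n}\in\cI$ for all $n\ge2$. Thus $\sum_a\chi_a\log\Phi_a(\zeta;h)=(\lambda_0'-\lambda_0)\zeta$.
\end{proof}

\subsection{Lemmas for the long memory classes}

The first lemma is a familiar property of rapidly divergent series; compare \citet{bender}.

\begin{lemma}\label{lem:dominant}
Let $\Gamma_n>0$ satisfy $\log(\Gamma_{n+1}/\Gamma_n)\sim cn^p$ for some $c,p>0$. Take $j$ power series with constant term one whose $n$th coefficients lie in $[0,K\Gamma_n]$ for all $n\ge1$. Then the $n$th coefficient of their product equals the sum of their $n$th coefficients plus $o(\Gamma_n)$. The error bound depends only on $j$, $K$ and $(\Gamma_n)$.
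\end{lemma}

\begin{proof}
Fix $c/(1+p)<c_1<c_2<c$. For large $n$ and $1\le k\le n/2$,
\[
\Gamma_k\le K\exp\{c_1k(n/2)^p\},\qquad \Gamma_{n-k}\le\Gamma_n\exp\{-c_2k(n/2)^p\}.
\]
Hence $\sum_{k=1}^{n-1}\Gamma_k\Gamma_{n-k}=o(\Gamma_n)$. By induction, the same bound holds for each higher convolution power.
\end{proof}

A \emph{gate of length $T$} is a Borel function $h$ with the following form, for some $\delta\in(0,1)$ such that $2\delta<T$ and $2\delta\lambda_a<1$ for all $a$. It equals one for $t\notin[-T,0)$, vanishes for $t\in[-T,-T+\delta]\cup[-\delta,0)$, and takes values in $(0,1-\delta]$ in between. Each class avoids the two short intervals with positive probability, so $G_a(h)>0$. The next lemma says that an LMSD class which produces a large burst crosses a gate in a single duration.

\begin{lemma}\label{lem:gate}
For a class of type (L) and $T>0$, there is a sequence $B_n>0$ such that $W_n(h)\sim B_n/G(h)$ for every gate $h$ of length $T$. Moreover, $\log(B_{n+1}/B_n)\sim c'n^{2H-1}$ for some $c'>0$.
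\end{lemma}

\begin{proof}
Put $S_n=Y_1+\dots+Y_n$ and $v_n=\var(S_n)$. Let $P_n$ have density proportional to $\e^{-\nu S_n}$ with respect to $P^0$. Then
\[
G(h)W_{n+1}(h)=\lambda f^n\e^{\nu^2v_n/2}E_n[\Pi h].
\]
Under $P_n$ the covariances of $Y$ are unchanged, and $Y_{-k}$ has mean $-m_{n,k}$, where $m_{n,k}=\nu\sum_{j=1}^n\rho_{j+k}$. Write $m_n=m_{n,0}$. Then $m_n$ is asymptotic to a positive multiple of $n^{2H-1}$, and $|m_{n,k}-m_n|\le Kk^{2H-1}$ for all $n,k\geq 1$.

Let $\Psi$ be the standard normal survival function, and define $q$ by
\[
\Psi(q(x))=P^0(\log\epsilon_0+Y_0>x).
\]
The function $q$ increases to infinity. It is Lipschitz, since the Neyman--Pearson lemma for a shift of $Y_0$ gives $q(x-s)\ge q(x)-s/\sqrt{\rho_0}$ for $s>0$. With $q_n=q(m_n+\log T)$ we obtain
\begin{equation}\label{eq:tails}
P_n(\tau_0>T)=\Psi(q_n),\qquad P_n(\tau_{-k}>\delta)\le\Psi\big(q_n-K(1+k^{2H-1})\big),\quad k\ge0 .
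\end{equation}
If $\tau_0>T$, then $\Pi h=1$. If $\tau_0\le T$ and $\Pi h>0$, the gate contains $k\ge1$ points, and both $\tau_0$ and $\tau_{-k}$ exceed $\delta$. Therefore
\[
0\le E_n[\Pi h]-\Psi(q_n)\le\sum_{k\ge1}(1-\delta)^kP_n(\tau_0>\delta,\ \tau_{-k}>\delta).
\]

Fix $1<p<1/(2H-1)$. The terms with $k>q_n^p$ add up to at most $\delta^{-1}(1-\delta)^{q_n^p}\Psi(q_n-K)$. This is $o(\Psi(q_n))$, because $\Psi(q_n-K)/\Psi(q_n)=\e^{O(q_n)}$.

For the other terms, put $r=\sup_{k\ge1}|\rho_k|/\rho_0$. Since $\rho_k\to0$, we have $r<1$. The hypercontractive inequality of \citet{nelson} states that $E[u(X)v(X')]\le\|u(X)\|_{1+r}\|v(X')\|_{1+r}$ for jointly Gaussian $X,X'$ whose correlation is at most $r$ in absolute value. Apply it to the conditional probabilities of $\{\tau_0>\delta\}$ and $\{\tau_{-k}>\delta\}$ given $Y$, which lie in $[0,1]$. By~\eqref{eq:tails}, uniformly for $1\le k\le q_n^p$,
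\[
P_n(\tau_0>\delta,\tau_{-k}>\delta)\le\{P_n(\tau_0>\delta)P_n(\tau_{-k}>\delta)\}^{\frac1{1+r}}\le\exp\Big\{-\frac{1+o(1)}{1+r}\,q_n^2\Big\}.
\]
Since $1+r<2$, these terms also add up to $o(\Psi(q_n))$.

We may thus take $B_{n+1}=\lambda f^n\e^{\nu^2v_n/2}\Psi(q_n)$. We have $\nu^2(v_{n+1}-v_n)/2=\nu m_n+O(1)$. Since $q$ is Lipschitz, $q_n=O(m_n)$ and
\[
\log\Psi(q_{n+1})-\log\Psi(q_n)=O(q_n|\rho_{n+1}|)=o(m_n).
\]
Hence $\log(B_{n+1}/B_n)\sim\nu m_n$.
\end{proof}

\begin{lemma}\label{lem:Lmatch}
Let $J$ be a nonempty set of classes of type (L). Suppose that, for every gate $h$,
\[
\sum_{a\in J}\chi_aW_{a,n}(h)=o\Big(\sum_{a\in J}W_{a,n}(h)\Big),\qquad n\to\infty .
\]
Then $J$ contains a match.
\end{lemma}

\begin{proof}
Fix $T$ and let $\pi$ be a limit point of the probability vectors $(B_{a,n}/\sum_{b\in J}B_{b,n})_{a\in J}$. By Lemma~\ref{lem:gate},
\begin{equation}\label{eq:recip}
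\sum_{a\in J}\chi_a\pi_a/G_a(h)=0
\end{equation}
for every gate of length $T$. Letting $\delta\to0$ extends this to all $h\in\cH$ that equal one for $t\notin(-T,0)$. Now take a limit point of $\pi$ as $T\to\infty$ and use stationarity. We obtain a probability vector $\pi$ for which~\eqref{eq:recip} holds on all of $\cH$.

We next check that a class of type (L) is weakly mixing. It is a factor of the special flow with roof $\tau_1$ over the shift $\sigma$ of the ergodic sequence $(\epsilon_k,Y_k,z_k)$. This flow is weakly mixing unless $F\circ\sigma=\e^{\mathrm is\tau_1}F$ for some $s\ne0$ and some $F$ with $|F|=1$ \citep{cfs}. Suppose that such an $F$ exists. Then
\[
1=E^0\big[F\,\overline{F\circ\sigma^n}\,\e^{\mathrm is(\tau_1+\dots+\tau_n)}\big].
\]
Let $F_l$ be the conditional expectation of $F$ given $Y$, the marks and $(\epsilon_k)_{|k|\le l}$. Let $\varphi$ be the characteristic function of $\epsilon_0$. Replacing $F$ by $F_l$ and integrating out the intermediate innovations gives
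\[
1\le2E^0|F-F_l|+E^0\prod_{l<k<n-l}|\varphi(s\e^{Y_k})| .
\]
As $\epsilon_0$ is nondegenerate, $|\varphi|<1$ outside a countable set. The last term therefore tends to zero as $n\to\infty$, by the ergodic theorem. Letting $l\to\infty$ gives a contradiction.

By weak mixing, $G_a(h\,\theta_t\tilde h)\to G_a(h)G_a(\tilde h)$ for all $a\in J$, as $t\to\infty$ outside a set of density zero. The closure of $\{(G_a(h))_{a\in J}:h\in\cH\}$ is therefore closed under coordinatewise multiplication. So~\eqref{eq:recip} implies
\[
\sum_{a\in J}\chi_a\pi_aG_a(h)^{-k}=0,\qquad k\ge1 .
\]
Fix $a$ with $\pi_a>0$. By the Vandermonde determinant, for each $h$ some class $b\in J$ of the opposite sign has $G_b(h)=G_a(h)$. By Lemma~\ref{lem:basic}(ii), a single $b$ serves for all $h$.
\end{proof}

\subsection{Lemmas for the classes of type (U)}

The factorization $1-x^2=(1-x)(1+x)$ could create an ambiguity in~\eqref{eq:product}. The next lemma is used to exclude it.

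\begin{lemma}\label{lem:opposite}
Suppose that two classes have functionals $D$ and $\tilde D$ such that $1/D(h)+1/\tilde D(h)$ is equal to a constant $\kappa$ for all unmarked $h\in\cH$. Then their times are Poisson.
\end{lemma}

\begin{proof}
Let $\Xi(B)=E^0[N(B\setminus\{0\})]$. For a bounded Borel set $B$, monotone convergence gives
\[
\lim_{u\downarrow0}u^{-1}\{1/D(1-u1_B)-1/\lambda\}=\Xi(B)/\lambda-|B|,
\]
where the limit may a priori be $+\infty$. The hypothesis implies
\begin{equation}\label{eq:Xi}
\Xi(B)/\lambda+\tilde\Xi(B)/\tilde\lambda=2|B| .
\end{equation}
In particular, both second factorial moment measures have bounded densities.

Fix an unmarked, continuously differentiable $h\in\cH$, and put $d(t)=D(\theta_th)$. By~\eqref{eq:Xi}, $d$ is Lipschitz. Also, the symmetric measure
\[
B\mapsto G(h)^{-1}\,\E\Big[\sum_{i\ne j}1_B(t_i,t_j)\prod_{l\ne i,j}h(t_l)\Big],\qquad B\subset\R^2,
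\]
has a bounded density, which we write as $k(s,t)+d(s)d(t)$. Suppose that $(h_u-h)/u\to b$ uniformly as $u\downarrow0$, where $b$ is bounded and the unmarked $h_u\in\cH$ equal one outside a fixed interval. Differentiating under the expectation and using Campbell's formula, we get for almost every $t$
\begin{equation}\label{eq:hess}
\frac{\dd}{\dd u}D(\theta_th_u)\Big|_{u=0+}=\int k(s,t)b(s)\,\dd s .
\end{equation}
Define $\tilde d$ and $\tilde k$ in the same way. Take $b=-1_B$, with $B$ an interval with rational endpoints, and differentiate the hypothesis. This gives
\[
k(s,t)/d(t)^2+\tilde k(s,t)/\tilde d(t)^2=0\quad\text{almost everywhere.}
\]
Both kernels are symmetric, and $d/\tilde d=\kappa d-1>0$. It follows that $k(s,t)=0$ for almost every $(s,t)$ with $d(s)\ne d(t)$.

Now take $h_u=\theta_uh$ in~\eqref{eq:hess}, so that $d'(t)=\int k(s,t)h'(s)\,\dd s$ almost everywhere. The integral vanishes for almost every $t$ whose level set $\{s:d(s)=d(t)\}$ is null. At most countably many level sets have positive measure, and $d'=0$ almost everywhere on each of them. Hence $d$ is constant. In other words,
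\begin{equation}\label{eq:invariant}
E^0[\Pi(\theta_th)]=E^0[\Pi h],\qquad t\in\R .
\end{equation}
Applying this to $1-u\phi$, with $\phi\geq0$ smooth and compactly supported, and letting $u\downarrow0$ shows that $\Xi$ is translation invariant. So $\Xi(B)=\xi|B|$, and similarly $\tilde\Xi(B)=\tilde\xi|B|$. Since
\[
0\le\var\,N(B)=\lambda|B|+\lambda(\xi-\lambda)|B|^2
\]
for all bounded $B$, we have $\xi\ge\lambda$, and likewise $\tilde\xi\ge\tilde\lambda$. By~\eqref{eq:Xi} both are equalities. Thus $N(B)/|B|\to\lambda$ in $L^2$ as $|B|\to\infty$.

Finally, if $h=1$ on $B$, then Campbell's formula and~\eqref{eq:invariant} give $\E[N(B)\Pi h]=\lambda|B|E^0[\Pi h]$. Letting $|B|\to\infty$ yields $D(h)=\lambda$. By approximation this holds for all unmarked $h$, and Lemma~\ref{lem:basic}(iii) applies. The same argument works for the second class.
\end{proof}

\begin{lemma}\label{lem:marks}
Two classes of type (U) with $D=\tilde D$ on $\cH$ have the same law.
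\end{lemma}

\begin{proof}
Their times have the same law by Lemma~\ref{lem:basic}(iii), so $p_\delta=P^0(\tau_0\le\delta)$ is the same for both. Put $R=\log G-\log\tilde G$. If $h$ and $h-\phi$ belong to $\cH$, Campbell's formula gives
\[
\frac{\dd}{\dd u}\log G(h-u\phi)=-\int D^{\phi(t,\cdot)}\big(\theta_t(h-u\phi)\big)\,\dd t,\qquad 0\le u\le1 .
\]
Hence $R(h-\phi)=R(h)$ when $\phi$ is unmarked.

Fix a bounded $w\ge0$ and put $\Delta=D^w-\tilde D^w$. Let $h$ be regular. Let $\phi$ be unmarked and continuous, with values in $[0,1)$ and support in a bounded interval on which $h=1$. For a bounded interval $B$ and small $u\geq0$,
\[
R\big(h-u1_B(t)w(z)-\phi\big)=R\big(h-u1_B(t)w(z)\big).
\]
Differentiating at $u=0$ gives $\int_B\{\Delta(\theta_t(h-\phi))-\Delta(\theta_th)\}\,\dd t=0$. The integrand is continuous, so $\Delta(h-\phi)=\Delta(h)$. Letting $\phi\to1_{[-\delta,0)}$ pointwise gives $\Delta(h_\delta)=\Delta(h)$ for small $\delta$. By~\eqref{eq:Udelta},
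\[
\Delta(h)\{\delta D(h)-p_\delta\}=o(\delta).
\]
Thus $\Delta(h)\ne0$ forces $D(h)=\lim_{\delta\downarrow0}p_\delta/\delta$. There is therefore a constant $c$ such that $\Delta\cdot(D-c)$ vanishes at all regular $h$, and so on $\cH$. The times are not Poisson, so $D$ is not constant. Lemma~\ref{lem:basic}(ii) gives $\Delta=0$, and Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

\subsection{Conclusion of the proof}

We need one result from algebra. Let $\mathcal R$ be the ring of formal sums $\sum_{x\le0}k_x\mathsf t^x$ with complex coefficients and well-ordered support in $(-\infty,0]$. The least exponent of a product is the sum of the least exponents, so $\mathcal R$ is an integral domain whose units are the nonzero constants. \citet{pitteloud}, building on \citet{berarducci}, proved the following; see also \citet{lm}.
\begin{quote}
If the support of an element of $\mathcal R$ consists of a strictly increasing sequence tending to zero, possibly together with zero, then that element is prime.
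\end{quote}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Assume that $m+m'\ge1$. We find a match in each of five cases.

\medskip\noindent\emph{Case 1: $\nu_*<1$.}
Let $J$ be the set of classes of type (L) with exponent $\nu_*$, and evaluate Lemma~\ref{lem:burst}(ii) at a gate. The terms of type (U) grow at most geometrically in $n$, so they are negligible by Lemma~\ref{lem:gate}. Lemma~\ref{lem:Lmatch} gives a match.

In the remaining cases $\nu_*=1$, so~\eqref{eq:product} holds.

\medskip\noindent\emph{Case 2: some class is of type (C).}
Call a class of type (C) \emph{leading} if its pair $(C_a(0),\lambda_a)$ is lexicographically largest. Let $(s^2,\bar\lambda)$ be that pair, and put $\Gamma_n=\bar\lambda^n\e^{n(n-1)s^2/2}/n!$. For a leading class, $W_{a,n}(1)/n!=\Gamma_n$. For every other class, $W_{a,n}(1)/n!=o(\Gamma_n)$; in type (L) this holds because $\log W_{a,n}(1)=O(n^{2H})$. For all types, $0\le W_{a,n}(h)\le W_{a,n}(1)/G_a(h)$.

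Among the leading covariance functions choose one, $C$, that is minimal for the pointwise order. Let $J$ be the set of leading classes with $C_a=C$. For all large $T$, every other leading covariance function exceeds $C$ on a subinterval of $(-T,0)$. Let $\phi(t,z)$ take values in $(0,1)$ for $t\in(-T,0)$ and vanish elsewhere, and put
\[
h_n(t,z)=1-\e^{-nC(t)}\phi(t,z).
\]
Since $C>0$, we have $h_n\in\cH^-$ and $G_a(h_n)\to1$ for all $a$. Compare the $n$th coefficients in~\eqref{eq:product} at $h=h_n$. The uniform error bound of Lemma~\ref{lem:dominant} gives
\[
\sum_{a\text{ leading}}\chi_a\frac{W_{a,n}(h_n)}{n!\,\Gamma_n}\to0 .
\]
Weighting by $\Lambda_a(0)^n$ shifts the mean of $Z_a(t)$ by $nC_a(t)$. Let $\phi_a(t)$ be the average of $\phi(t,\cdot)$ under the mark law of class $a$. Then
\[
\frac{G_a(h_n)W_{a,n}(h_n)}{n!\,\Gamma_n}=\E\exp\Big\{-\int\e^{n(C_a(t)-C(t))}\phi_a(t)\Lambda_a(t)\,\dd t\Big\}.
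\]
This equals $G_a(1-\phi)$ if $a\in J$, and tends to zero for the other leading classes. Hence $\sum_{a\in J}\chi_aG_a(1-\phi)=0$. By passing to limits and using stationarity, $\sum_{a\in J}\chi_aG_a=0$ on $\cH$. The same signed sum of the laws of these classes therefore vanishes.

The classes in $J$ differ only in their mark laws. By the law of large numbers for the marks, any two of them have equal or mutually singular laws. So $J$ contains a match.

\medskip\noindent\emph{Case 3: no class is of type (C), and some class is of type (L).}
Let $J$ be the set of all classes of type (L). For a gate $h$, put $\Gamma_n=\sum_{a\in J}W_{a,n}(h)/n!$. By Lemma~\ref{lem:gate}, this sum is dominated by the classes with the lexicographically largest pair $(H,c')$, and it satisfies the hypothesis of Lemma~\ref{lem:dominant}. The other factors in~\eqref{eq:product} have $n$th coefficients at most $K^n/n!$. Lemma~\ref{lem:dominant} now gives the hypothesis of Lemma~\ref{lem:Lmatch}, which provides a match.

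\medskip\noindent\emph{Case 4: only types (A) and (U) occur, and some class is of type (A).}
Fix $h\in\cK$. In type (U),
\begin{equation}\label{eq:binomial}
\Phi_a(\zeta;h)=1+D_a(h)\frac{\e^{c_a\zeta}-1}{c_a},
\end{equation}
which is to be read as $1+D_a(h)\zeta$ if $c_a=0$. In type (A), write $F(x)=\prod_{j\ge0}(1+\beta^jx)=\sum_{k\ge0}u_kx^k$, where all $u_k>0$. Then $g_n=c^{n-1}F(\beta^{n-1}X_1)/F(X_1)$. It follows that
\[
\Phi_a(\zeta;h)=1+\sum_{k\ge0}b_k\big(\e^{c\beta^k\zeta}-1\big),\qquad
b_k=\frac{\lambda u_k}{c\,G(h)}E^0\Big[\frac{(X_1/\beta)^k}{F(X_1)}\,\Pi h\Big]>0 .
\]
The $b_k$ are summable, because $F(x/\beta)/F(x)=1+x/\beta$ and $E^0[X_1]<\infty$.

Thus~\eqref{eq:product} is an identity $P_1S_1=P_2S_2$ between entire functions. Here $P_1,P_2$ are the products of the linear factors with $c_a=0$. The functions $S_1,S_2$ are sums of exponentials $\e^{x\zeta}$, $x\geq 0$, with absolutely summable coefficients. All four functions equal one at zero. By symmetry, we may assume that $P_1/P_2$ has a finite limit $\ell$ at infinity. Then $S_2-\ell S_1\to0$ along the imaginary axis. The coefficient of $\e^{x\zeta}$ in such a sum $S$ is the mean value of $S(\mathrm iy)\e^{-\mathrm ixy}$ over $y\in\R$. Hence $S_2=\ell S_1$ coefficient by coefficient, and evaluating at zero gives $\ell=1$. We conclude that
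\begin{equation}\label{eq:split}
P_1=P_2,\qquad S_1=S_2 .
\end{equation}

Replace $\e^{x\zeta}$ by $\mathsf t^{-x}$, so that $S_1=S_2$ becomes an identity in $\mathcal R$. Let $a$ be of type (A). By Pitteloud's theorem, $\Phi_a$ is prime, so it divides a factor on the other side. That factor cannot be proportional to $\mathsf t^{-x}-b$ with $b\in\mathbb C$. Indeed, for every $n$ this element splits into $n$ factors with least exponent $-x/n$, whereas a nonzero multiple of $\Phi_a$ has least exponent at most $-c$. So $\Phi_a$ divides $\Phi_{a'}$ for some class $a'$ of type (A) and of the opposite sign. As $\Phi_{a'}$ is also prime, the two are proportional, and their values at $\zeta=0$ show that they are equal. In particular $D_a(h)=D_{a'}(h)$.

By Lemma~\ref{lem:basic}(ii), a single $a'$ serves for all $h\in\cH^-$. The times of these two classes then have the same law, by Lemma~\ref{lem:basic}(iii). Suppose that their mark laws $Q$ and $Q'$ differ, say $Q(B)<Q'(B)$. For unmarked $1-\phi\in\cH^-$ put $d(u)=D_a(1-u\phi)$. The test function $1-u\phi(t)1_B(z)$ gives $d(uQ(B))=d(uQ'(B))$ for $0\le u\le1$. By iteration, $d$ is constant near zero, and by analyticity it is constant on $[0,1]$. The times are then Poisson. This is false, because the conditional mean $\psi_1$ of $\tau_1$ given the past durations is not constant. So $Q=Q'$ and we have a match.

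\medskip\noindent\emph{Case 5: all classes are of type (U).}
Now $\cK=\cH$, and \eqref{eq:binomial} and~\eqref{eq:split} hold as above. Suppose that there is no match. Then none of the following functionals vanishes identically on $\cH$:
\[
D_a-D_b\quad(\chi_a\ne\chi_b),\qquad D_a-c_a,\qquad c_a(D_a+D_b)-2D_aD_b .
\]
This follows from Lemmas~\ref{lem:marks}, \ref{lem:basic}(iii) and~\ref{lem:opposite}, respectively. By Lemma~\ref{lem:basic}(ii), we can fix an $h$ at which all of them are nonzero.

If some $c_a=0$, then $P_1=P_2$ gives $D_a(h)=D_b(h)$ for a class $b$ of the opposite sign, which is excluded. So all $c_a>0$. Put $\xi_a=1-c_a/D_a(h)\ne0$. Then $\Phi_a$ is a nonzero multiple of $\e^{c_a\zeta}(1-\xi_a\e^{-c_a\zeta})$, and its zeros lie on the line $\mathrm{Re}\,\zeta=c_a^{-1}\log|\xi_a|$. Choose one such line, and let $J$ be the set of classes whose zeros lie on it. By~\eqref{eq:product},
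\[
\prod_{a\in J}(1-\xi_a\e^{-c_a\zeta})^{\chi_a}
\]
is a quotient of two entire functions of exponential type with the same zeros and multiplicities. By Hadamard's theorem it is the exponential of an affine function. It tends to one as $\zeta\to+\infty$, so it is identically one.

Let $c=\min_{a\in J}c_a$. Take logarithms, multiply by $\e^{c\zeta}$ and let $\zeta\to+\infty$. This gives
\[
\sum_{a\in J,\ c_a=c}\chi_a\xi_a=0 .
\]
The real numbers $\xi_a$ in this sum have the same nonzero modulus. No two of them are opposite, since $\xi_a+\xi_b=0$ would mean $c(D_a+D_b)=2D_aD_b$ at $h$. They are therefore all equal, and both signs $\chi_a$ must occur. So $D_a(h)=D_b(h)$ for two classes of opposite signs, contrary to the choice of $h$.
\end{proof}

\end{document}
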